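# A FIXED-POINT PROOF OF THE PREDICTION BOUND FOR DISTRIBUTED LOW-RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nuclear-norm regression can predict several responses accurately even when the design does not identify the coefficient matrix. The usual proofs split the estimation error along the singular spaces of the signal and bound the penalty on each part. We give a shorter, self-contained proof of the main theorem of *Stabilized Spectral Proximal Updates for Distributed Low-Rank Regression* that needs no such splitting. The estimator is a fixed point of a thresholded gradient step, and one application of the Cauchy–Schwarz inequality bounds its prediction error by the length of a step taken from the signal. That step has rank at most twice the signal rank and operator norm at most twice the penalty level. The theorem follows with its original hypotheses and constants, including singular designs and the bound for the accelerated iterates.

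## 1 INTRODUCTION

Low-rank regression explains many responses through a few linear combinations of the predictors. For observations held by several workers, Anonymous (2026) computes a nuclear-norm estimate by accelerated singular-value thresholding in a stabilized coordinate. Theorem 1 of that paper, its main theorem, bounds the coefficient error, the prediction error, and the error of stopping after finitely many rounds. It allows every local design and the pooled design to be singular.

The original proof has three components. Eigenvalue monotonicity places the estimator in the row space of the design. A subgradient equation, tangent-space projections, and decomposability of the nuclear norm give the statistical bounds, in the manner of Negahban & Wainwright (2011). The stopping bound is deduced from Theorem 4.4 of Beck & Teboulle (2009).

The closest earlier statistical result is due to Giraud (2011), who combines the row-space restriction with the oracle inequality of Koltchinskii et al. (2011). Applied to the transformed design, it already yields the statistical bounds, with $1+\sqrt2$ in place of $2\sqrt2$. That route uses the description of the nuclear-norm subdifferential and splits both the noise and the error along the singular spaces of the signal.

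In this note, we replace this geometry by a comparison with matrix denoising, where a rank count suffices. The count is familiar for hard thresholding (Rigollet & Hütter, 2023, Chapter 5), and Anonymous (2026, Theorem 4) uses it for a nonconvex update. It cannot be applied directly to the convex regression estimate, whose rank may exceed that of the signal. We apply it instead to one update started at the signal.

Bounding the distance to a fixed point by the length of one step is classical; see Drusvyatskiy & Lewis (2018) for proximal methods. Related contraction arguments give recovery guarantees for plug-and-play algorithms (Liu et al., 2021; Wolf et al., 2026). Here, plain contraction gives the coefficient bound but loses the square root of a condition number in the prediction bound. Our contribution is Proposition 1, which removes this loss with a one-line calculation.

The resulting proof uses no subdifferential, tangent space, or decomposability inequality. Its convex analysis comes from one inequality for thresholding, which the stopping bound requires in any case. For the stopping bound we claim no new idea. We include the energy argument of Beck & Teboulle (2009), in the short form found in Chambolle & Dossal (2015) and Bauschke & Moursi (2026), so that no convergence theorem is assumed.

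Sections 2 and 3 fix the model and the estimator, Section 4 states the results, and Section 5 discusses their scope. Appendix S1 contains the entire proof. Appendix S2 is an optional refinement of the constant.

## 2 MULTIVARIATE REGRESSION MODEL

Worker $s\in\{1,\dots,m\}$ holds $X_s\in\mathbb R^{n_s\times p}$ and $Y_s\in\mathbb R^{n_s\times q}$. Stacking the $N=\sum_s n_s$ rows gives $Y=XB^\star+E$. As in the source paper, $X\neq0$. All statements below are deterministic.

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$ for the Frobenius, operator, and nuclear norms. We also write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and, for $K\succeq0$, $\|A\|_K^2=\langle KA,A\rangle$. Let $\Pi_X$ be the orthogonal projection onto the row space of $X$, and put

$$\widehat\Sigma_s=\frac{X_s^\top X_s}{n_s},\qquad \widehat\Sigma=\frac{X^\top X}{N},\qquad \bar\ell=\sum_s\frac{n_s}{N}\lambda_{\max}(\widehat\Sigma_s),\qquad r=\operatorname{rank}(XB^\star).$$

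## 3 THE STABILIZED ESTIMATOR

### 3.1 Transformed coordinates

Fix $\tau>0$, and let $\gamma=(1+\tau)\bar\ell$ and $H=\widehat\Sigma_1+\gamma I_p$. In the coordinate $C=H^{1/2}B$, the curvature, the score, and the identifiable signal are

$$M=H^{-1/2}\widehat\Sigma H^{-1/2},\qquad W=H^{-1/2}X^\top E/N,\qquad C_X^\star=\Pi_XH^{1/2}B^\star.$$

Let $\varepsilon=\|W\|_{\rm op}$, and let $\kappa$ be the smallest positive eigenvalue of $M$. For $\lambda\ge0$, the target $\widehat C$ is a minimizer of

$$F(C)=f(C)+\lambda\|C\|_*,\qquad f(C)=\frac1{2N}\|Y-XH^{-1/2}C\|_F^2.$$

When $\lambda=0$, the minimizer of least Frobenius norm is taken. Put $\widehat B_1=H^{-1/2}\widehat C$. Our $\lambda,\kappa,r,W$ are written $\lambda_1,\kappa_+,r_X,\widetilde W$ in the source paper.

### 3.2 Accelerated updates

For a singular value decomposition $Z=\sum_jd_ju_jv_j^\top$ with all $d_j>0$, soft thresholding and the associated update are

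$$\mathrm{SVT}_\lambda(Z)=\sum_j(d_j-\lambda)_+u_jv_j^\top,\qquad \Phi(D)=\mathrm{SVT}_\lambda\{D-\nabla f(D)\}.$$

Stage I of the distributed algorithm starts from $C_0=D_0=0$ and $\alpha_0=1$, and computes

$$C_{t+1}=\Phi(D_t),\qquad \alpha_{t+1}=\frac{1+\sqrt{1+4\alpha_t^2}}2,\qquad D_{t+1}=C_{t+1}+\frac{\alpha_t-1}{\alpha_{t+1}}(C_{t+1}-C_t).\tag{1}$$

## 4 THEORETICAL RESULTS

### 4.1 Prediction and stopping guarantees

The result to be proved is Theorem 1 of Anonymous (2026).

**Theorem 1.** *If $\lambda\ge\varepsilon$, then*

$$\|\widehat C-C_X^\star\|_F\le\frac{2\sqrt{2r}\,\lambda}{\kappa},\qquad \frac{\|X(\widehat B_1-B^\star)\|_F}{\sqrt N}\le\frac{2\sqrt{2r}\,\lambda}{\sqrt\kappa}.\tag{2}$$

*For every $\lambda\ge0$ and $T\ge1$,*

$$\|C_T-\widehat C\|_F\le\frac{2\|\widehat C\|_F}{\sqrt\kappa\,(T+1)}.\tag{3}$$

Only the positive eigenvalues of $M$ enter these bounds, so the case $N<p$ is included.

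### 4.2 Reduction from regression to denoising

The length of one update started at the signal is the denoising error

$$\delta=\|\mathrm{SVT}_\lambda(C_X^\star+W)-C_X^\star\|_F.$$

It controls both regression errors.

**Proposition 1.** *For every $\lambda\ge0$ and every $B^\star$,*

$$\sqrt\kappa\,\|\widehat C-C_X^\star\|_F\le\frac{\|X(\widehat B_1-B^\star)\|_F}{\sqrt N}\le\frac{\delta}{\sqrt\kappa}.$$

Proposition 1 assumes nothing about rank or noise. These enter only through the bound $\delta\le2\sqrt{2r}\,\lambda$, in which $2r$ bounds a rank and $2\lambda$ bounds an operator norm.

## 5 DISCUSSION

The proof treats the design and the signal separately. The design enters through Proposition 1, which uses only that thresholding is nonexpansive and that the update has a fixed point in the row space. The rank enters through a single thresholded matrix. This separation costs nothing in the worst case: Appendix S2 obtains the best possible constant from the same proposition.

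The argument uses curvature on the whole row space, which is what $\kappa$ measures in Theorem 1. It does not replace decomposability in problems that have curvature only on a cone of nearly low-rank matrices. The source paper's separate results on its nonconvex second stage are not considered here.

## S1 PROOFS

We first verify two properties of the update and locate the target and the iterates. Proposition 1 and Theorem 1 then follow. Citations in the appendices give credit only; no cited result is assumed.

### S1.1 Thresholding and the predictor space

The first lemma is standard (Moreau, 1965; Cai et al., 2010; Beck, 2017, Theorem 10.16).

**Lemma 1.** *For all $Z,Z',D,A\in\mathbb R^{p\times q}$,*

$$\|\mathrm{SVT}_\lambda(Z)-\mathrm{SVT}_\lambda(Z')\|_F\le\|Z-Z'\|_F,\tag{4}$$

$$2F\{\Phi(D)\}+\|\Phi(D)-A\|_F^2\le2F(A)+\|D-A\|_F^2-\|D-A\|_M^2.\tag{5}$$

*Proof.* Both claims come from the explicit form of the part removed by thresholding.

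*Step 1: The thresholding inequality.* For $S=\mathrm{SVT}_\lambda(Z)$,

$$Z-S=\sum_j\min(d_j,\lambda)\,u_jv_j^\top.\tag{6}$$

Thus $\langle Z-S,S\rangle=\lambda\|S\|_*$ and $\|Z-S\|_{\rm op}\le\lambda$. Expanding $A$ in its singular vectors gives $\langle Z-S,A\rangle\le\lambda\|A\|_*$, so

$$\lambda\|S\|_*-\lambda\|A\|_*\le\langle Z-S,S-A\rangle.\tag{7}$$

Let $S'=\mathrm{SVT}_\lambda(Z')$. Adding (7) for the pairs $(Z,S')$ and $(Z',S)$ gives $\|S-S'\|_F^2\le\langle Z-Z',S-S'\rangle$, which implies (4).

*Step 2: Adding the loss.* Take $Z=D-\nabla f(D)$, so that $S=\Phi(D)$. Since $f$ is quadratic,

$$f(S)-f(A)=\langle\nabla f(D),S-A\rangle+\tfrac12\|D-S\|_M^2-\tfrac12\|D-A\|_M^2.$$

We have $M\preceq I_p$, because $\widehat\Sigma\preceq\bar\ell I_p\preceq H$. Adding (7) and doubling therefore gives

$$2F(S)-2F(A)\le2\langle D-S,S-A\rangle+\|D-S\|_F^2-\|D-A\|_M^2.$$

The first two terms on the right sum to $\|D-A\|_F^2-\|S-A\|_F^2$, which proves (5). □

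Let $\mathcal R$ be the space of $p\times q$ matrices whose columns lie in the row space of $X$. The second lemma confines the problem to this space.

**Lemma 2.** *We have $\ker M=\ker X$, $\operatorname{rank}(C_X^\star)=r$, and $\Phi(\widehat C)=\widehat C$. The matrices $\widehat C$, $C_t$, and $D_t$ belong to $\mathcal R$.*

In particular, $\kappa\|A\|_F^2\le\|A\|_M^2$ for every $A\in\mathcal R$.

*Proof.* The gradients lie in $\mathcal R$, and the other matrices inherit this property from them.

*Step 1: Gradients and iterates.* Let $L=XH^{-1/2}$, so that $M=L^\top L/N$. On $\ker X$, the matrix $H$ is multiplication by $\gamma$. Hence $\ker M=\ker L=H^{1/2}\ker X=\ker X$. It follows that $LC_X^\star=XB^\star$ and that $L$ is injective on the row space of $X$, so $\operatorname{rank}(C_X^\star)=r$. It also follows that $\nabla f(C)=L^\top(LC-Y)/N\in\mathcal R$ for every $C$. Thresholding does not enlarge a column space, so induction in (1) gives $C_t,D_t\in\mathcal R$.

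*Step 2: The target.* Setting $D=A=\widehat C$ in (5) and using minimality gives $\Phi(\widehat C)=\widehat C$. For $Z=\widehat C-\nabla f(\widehat C)$, the matrix in (6) is therefore $-\nabla f(\widehat C)\in\mathcal R$. If $\lambda>0$, all its coefficients $\min(d_j,\lambda)$ are positive. Every $u_j$ then lies in the row space of $X$, so $\widehat C\in\mathcal R$. If $\lambda=0$, the identity $f(\Pi_XC)=f(C)$ and the least-norm convention give the same conclusion. □

### S1.2 Proof of Proposition 1

*Proof.* We compare the fixed-point equation with the denoising step. Let $\Delta=\widehat C-C_X^\star\in\mathcal R$. Since $XH^{-1/2}C_X^\star=XB^\star$,

$$\|\Delta\|_M=\|X(\widehat B_1-B^\star)\|_F/\sqrt N,\qquad \nabla f(\widehat C)=M\Delta-W.$$

The first identity gives the left inequality of the proposition. The second turns $\widehat C=\Phi(\widehat C)$ into

$$\widehat C=\mathrm{SVT}_\lambda\{C_X^\star+W+(I_p-M)\Delta\}.$$

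By (4) and the triangle inequality, $\|\Delta\|_F\le\delta+\|(I_p-M)\Delta\|_F$. On the row space of $X$, the eigenvalues of $I_p-M$ lie in $[0,1-\kappa]$. This fact and the Cauchy–Schwarz inequality in $\mathbb R^2$ give

$$\|\Delta\|_F\le\sqrt\kappa\cdot\frac{\delta}{\sqrt\kappa}+\sqrt{1-\kappa}\,\|\Delta\|_{I_p-M}\le\Big(\frac{\delta^2}{\kappa}+\|\Delta\|_F^2-\|\Delta\|_M^2\Big)^{1/2}.$$

Squaring and cancelling $\|\Delta\|_F^2$ leaves $\|\Delta\|_M^2\le\delta^2/\kappa$. □

### S1.3 Proof of Theorem 1

*Proof.* A rank count gives (2), and iterating (5) gives (3).

*Step 1: Statistical error.* The null space of $C_X^\star$ has codimension $r$, and on it $C_X^\star+W$ has norm at most $\varepsilon\le\lambda$. At most $r$ singular values of $C_X^\star+W$ can therefore exceed $\lambda$. Consequently,

$$\mathrm{SVT}_\lambda(C_X^\star+W)-C_X^\star$$

has rank at most $2r$. By (6), its operator norm is at most $\lambda+\varepsilon\le2\lambda$. Thus $\delta\le2\sqrt{2r}\,\lambda$, and Proposition 1 proves (2).

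*Step 2: Stopping error.* Let $h=2\{F-F(\widehat C)\}$ and $U_t=\alpha_tD_t-(\alpha_t-1)C_t-\widehat C$. The recursions (1) give

$$U_{t+1}=\alpha_tC_{t+1}-(\alpha_t-1)C_t-\widehat C,\qquad \alpha_{t+1}(\alpha_{t+1}-1)=\alpha_t^2,\qquad \alpha_{t+1}\ge\alpha_t+\tfrac12.$$

Apply (5) with $D=D_t$ and $A=(1-\alpha_t^{-1})C_t+\alpha_t^{-1}\widehat C$, and discard its last term. Convexity gives $h(A)\le(1-\alpha_t^{-1})h(C_t)$. After multiplication by $\alpha_t^2$,

$$\alpha_t^2h(C_{t+1})+\|U_{t+1}\|_F^2\le\alpha_t(\alpha_t-1)h(C_t)+\|U_t\|_F^2.$$

The left side at time $t$ is the right side at time $t+1$, and the right side at time zero is $\|\widehat C\|_F^2$. Hence $\alpha_{T-1}^2h(C_T)\le\|\widehat C\|_F^2$, where $\alpha_{T-1}\ge(T+1)/2$.

Finally, (5) with $D=\widehat C$ and $A=C_T$ reads $\|C_T-\widehat C\|_M^2\le h(C_T)$. Since $C_T-\widehat C\in\mathcal R$,

$$\kappa\|C_T-\widehat C\|_F^2\le h(C_T)\le\frac{4\|\widehat C\|_F^2}{(T+1)^2}.$$

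This is (3). □

## S2 THE BEST CONSTANT

This appendix is not used in the proof of Theorem 1. It shows that a finer estimate of $\delta$ makes Proposition 1 exact in the worst case. The comparison matrix below is the usual dual certificate for denoising (Oymak & Hassibi, 2013), and we make no priority claim for the constant.

**Corollary 1.** *If $\lambda\ge\varepsilon$, both bounds in (2) hold with $\sqrt r(\lambda+\varepsilon)$ in place of $2\sqrt{2r}\,\lambda$, and both can then hold with equality.*

*Proof.* We compare $C_X^\star+W$ with a matrix that thresholds exactly to the signal. Theorem 1 covers $r=0$, so let $r\ge1$.

*Step 1: Upper bound.* Let $C_X^\star=U\Lambda V^\top$ be a compact singular value decomposition. Put $K=U^\top WV$ and $W_0=(I_p-UU^\top)W(I_q-VV^\top)$. Since $\|W_0\|_{\rm op}\le\lambda$, $U^\top W_0=0$, and $W_0V=0$,

$$\mathrm{SVT}_\lambda(C_X^\star+\lambda UV^\top+W_0)=C_X^\star.$$

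Inequality (4) gives

$$\begin{aligned}\delta^2&\le\|W-W_0-\lambda UV^\top\|_F^2\\&=\|U^\top W\|_F^2+\|WV\|_F^2-\|K\|_F^2-2\lambda\operatorname{tr}K+r\lambda^2\\&\le2r(\varepsilon^2+\lambda^2)-\|\lambda I_r+K\|_F^2\le r(\lambda+\varepsilon)^2.\end{aligned}$$

The last inequality holds because each diagonal entry of $\lambda I_r+K$ is at least $\lambda-\varepsilon\ge0$. Proposition 1 now gives both bounds.

*Step 2: Equality.* Take every $X_s=\sqrt p\,I_p$, so that $M=\kappa I_p$ with $\kappa=(2+\tau)^{-1}$. Choose a signal whose nonzero singular values exceed $(\lambda+\varepsilon)/\kappa$, and choose $E$ so that $W=-\varepsilon UV^\top$. Substitution shows that $C_X^\star-\kappa^{-1}(\lambda+\varepsilon)UV^\top$ is fixed by $\Phi$. By (4), $\Phi$ is a strict contraction here, so this matrix is $\widehat C$. It attains both bounds. □
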